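# The optimal number of proximal evaluations in convex composite multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of acceleration for $m\ge2$ convex objectives, each the sum of an $L$-smooth function and a closed proper convex function. In $O(\sqrt{LR/\varepsilon})$ iterations, where $R$ is a squared initial distance, the method of Tanabe, Fukuda, and Yamashita finds a point with merit value at most $\varepsilon$ that is no worse than the initial point in any objective. Each iteration, however, solves a dual problem by repeatedly evaluating the proximal operator of a weighted sum. Suppose that no objective can decrease by more than $B$, where $B\ge12m^3\varepsilon$. For deterministic methods in unrestricted dimension, we prove that the optimal total number of these evaluations is
$$\Theta\big(\sqrt{LR/\varepsilon}+m\log(B/\varepsilon)\big).$$
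The lower bound holds even when the smooth parts are known and the proximal operator is the projection onto a polyhedron. The matching method needs only $O(\sqrt{LR/\varepsilon}+\log(B/\varepsilon))$ Jacobians. It uses the values of $L$, $R$, and $B$, long proximal steps, and exact integrals of log-concave densities, whose arithmetic cost is not counted.

## 1 Introduction

A multiobjective problem asks for points at which several functions cannot all be improved. Descent methods find such points without fixing weights in advance. Examples are the steepest descent method [6] and, for composite objectives $F_i=f_i+g_i$, the proximal gradient method [18].

Tanabe, Fukuda, and Yamashita [19] extended FISTA [2] to this setting. Their iterates never exceed the initial objective values, and a merit function decreases at the rate $O(1/k^2)$. Later work treats related inertial methods [17], general momentum rules [10], and inexact subproblems [5]. The worst-case order of the iteration count cannot be improved, since it is already optimal for one objective.

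However, an iteration of FISTA evaluates one proximal operator, whereas a multiobjective iteration solves a minimax subproblem. In [19, Section 6], this is done through an $m$-dimensional dual problem. Every evaluation of the dual function needs the proximal operator of some $\sum_i\lambda_ig_i$, and no bound on the number of these evaluations is given there.

The closest complexity results concern problems with few constraints or a small block of variables. Nesting a cutting-plane method and an accelerated method multiplies their costs [8, 21]. For example, Xu [21] obtains $O(m\sqrt\varkappa\,|\log\varepsilon|^3)$ for strongly convex composite problems with $m$ constraints and condition number $\varkappa$. Fomin and Gasnikov [7] recently showed that accurate inner solves can be avoided for saddle functions that are smooth and strongly convex in the large block. In their model, projections onto the feasible set are free, while these are among the operations we count. The lower bounds of Ouyang and Xu [15] require the number of constraints to grow with the number of steps.

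Here, we determine the number of proximal evaluations up to an absolute constant, for deterministic methods and $B\ge12m^3\varepsilon$. We first prove a lower bound of order $\sqrt{LR/\varepsilon}+m\log(B/\varepsilon)$. Its second term persists for linear objectives on a polyhedron. Thus, already for two objectives, the guarantees of [19] cannot be obtained with a number of projections depending only on $L$, $R$, and $\varepsilon$.

Furthermore, we show that the lower bound is attained. The cost of locating the weights is therefore paid once for the whole run. To our knowledge, no such additive bound was known.

The paper is organized as follows. Section 2 collects notation and known facts, and Section 3 recalls the method of [19] and defines the oracle model. Section 4 proves the lower bound. Section 5 presents the matching method, and Section 6 analyzes it.

## 2 Preliminaries

We write $\Delta^m$ for the standard simplex, $\mathbf 1$ for the vector of ones, and $|\Lambda|$ for the $(m-1)$-dimensional volume of $\Lambda\subseteq\Delta^m$. Vector inequalities and the positive part $(\cdot)_+$ are componentwise. The norm $\|\cdot\|$ is Euclidean, and
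$$\operatorname{prox}_h(y)=\operatorname*{argmin}_x\big[h(x)+\tfrac12\|x-y\|^2\big].$$

We consider the minimization of $F=f+g$ on $\mathbf R^n$, with $m\ge2$ components. Each $f_i$ is convex with $L$-Lipschitz gradient, and each $g_i$ is closed, proper, and convex. The Jacobian of $f$ is $J_f$. We use the standard inequalities
$$\frac1{2L}\|\nabla f_i(x)-\nabla f_i(y)\|^2\le f_i(x)-f_i(y)-\langle\nabla f_i(y),x-y\rangle\le\frac L2\|x-y\|^2.\tag{2.1}$$

An initial point $x^0\in\operatorname{dom}F$ is given, and we subtract constants so that $F(x^0)=0$. Let $X^*$ be the set of weakly Pareto optimal points. It is the zero set of the merit function
$$u_0(x)=\sup_z\min_i\,[F_i(x)-F_i(z)].$$

**Assumption 2.1.**

(i) If $F(x)\le0$, then some $x^*\in X^*$ satisfies $F(x^*)\le F(x)$. Moreover, every $x^*\in X^*$ with $F(x^*)\le0$ satisfies $\inf\{\|z-x^0\|^2\mid F(z)=F(x^*)\}\le R$.

(ii) $F(x)\ge-B\mathbf 1$ for all $x$.

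Part (i) is Assumption 3.1 of [19]. Let $\mathcal P(m,L,R,B)$ denote the class of problems, in all dimensions, that satisfy Assumption 2.1. We call $x$ an *$\varepsilon$-solution* if
$$F(x)\le F(x^0)\quad\text{and}\quad u_0(x)\le\varepsilon.$$
The parameters $L,R,B,\varepsilon$ are positive, and we put
$$K=\sqrt{LR/\varepsilon},\qquad M=m\log(2B/\varepsilon).$$

**Lemma 2.1.** *Let $\varphi=\max_iF_i$ and $\varphi^*=\inf\varphi$. Under Assumption 2.1, $\varphi$ has a minimizer $z^*$ with $\|z^*-x^0\|^2\le R$. Every $x$ with $\varphi(x)\le\min\{0,\varphi^*+\varepsilon\}$ is an $\varepsilon$-solution.*

*Proof.* By (i), there is a minimizing sequence with $\|z^k-x^0\|^2\le R+1/k$. Lower semicontinuity gives $z^*$. For $z\in\operatorname{dom}F$, choosing $i$ with $F_i(z)=\varphi(z)$ shows that $\min_i[F_i(x)-F_i(z)]\le\varphi(x)-\varphi^*$. ∎

We also need four known facts about log-concave densities.

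**Lemma 2.2.**

(i) *Marginals of log-concave functions are log-concave* [16].

(ii) *If $X$ has a log-concave density and $Z$ is a real affine function of $X$, then $\mathbb P(Z>\mathbb EZ)\le1-1/e$* [9; 13, Section 5].

(iii) *A nonnegative random variable $Z$ with a log-concave density satisfies $\mathbb EZ^2\le2(\mathbb EZ)^2$* [11].

(iv) *Let $\Lambda$ be convex and let $h$ be concave. If $(\lambda,\xi)\in\Lambda\times\mathbf R^n$ has density proportional to $\exp(h(\lambda,\xi)-\|\xi\|^2/(2s))$, then*
$$\log\mathbb Ee^{\langle\xi,q\rangle}\le\langle\mathbb E\xi,q\rangle+\frac s2\|q\|^2\quad\text{for all }q.$$

For (iv), note that the law of $\xi$ and all its exponential tilts are log-concave multiples of a Gaussian with covariance $sI$, by (i). Their covariances are at most $sI$ by the Brascamp–Lieb inequality [3]. These covariances are the Hessians of the left-hand side.

## 3 The accelerated proximal gradient method and its cost

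Given $\ell\ge L$ and an extrapolated point $y^k$, the method of [19] takes $x^k$ to be the minimizer of
$$\max_i\big[f_i(y^k)+\langle\nabla f_i(y^k),z-y^k\rangle+g_i(z)-F_i(x^{k-1})\big]+\frac\ell2\|z-y^k\|^2.$$

**Theorem 3.1** [19, Theorems 5.1 and 5.2]. *Under Assumption 2.1(i), $F(x^k)\le F(x^0)$ and $u_0(x^k)\le2\ell R/(k+1)^2$ for all $k\ge1$.*

For $\ell=L$, this gives an $\varepsilon$-solution in $O(1+K)$ iterations. The subproblem is solved through its dual over $\Delta^m$. By [19, Theorem 6.1], the dual gradient at $\lambda$ is obtained from
$$p=\operatorname{prox}_{\frac1\ell\sum_i\lambda_ig_i}\big(y^k-\tfrac1\ell J_f(y^k)^\top\lambda\big)\quad\text{and}\quad g(p).$$

We therefore count two kinds of calls.

- A *proximal call* takes $y\in\mathbf R^n$ and $\mu\in\mathbf R^m_+\setminus\{0\}$. It returns $p=\operatorname{prox}_{\sum_i\mu_ig_i}(y)$ and $g(p)$.
- A *smooth call* takes $y$ and returns $f(y)$ and $J_f(y)$.

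A method is deterministic and knows $x^0,m,n,L,R,B,\varepsilon$. Its queries and output are arbitrary functions of the earlier answers. As in [14], other computations are free. Let $N^*(m,L,R,B,\varepsilon)$ be the least $N$ for which some method finds an $\varepsilon$-solution of every problem in $\mathcal P(m,L,R,B)$ with $N$ proximal calls and any number of smooth calls.

## 4 A lower bound

We first construct an adversary in the objective space. We then realize its answers by projections onto a polyhedron.

An *admissible rule of length $N$* consists of a fixed vector $\sigma^{N+1}$ and a procedure that answers successive weights $\lambda^1,\dots,\lambda^N\in\Delta^m$ with vectors $\sigma^1,\dots,\sigma^N$. All these vectors must lie in $[-B,B]^m$ and satisfy
$$\langle\lambda^j,\sigma^t\rangle\ge\langle\lambda^j,\sigma^j\rangle\qquad(1\le j<t\le N+1).\tag{4.1}$$
The next lemma adapts the resisting oracle on a cube due to Nemirovski and Yudin [14].

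**Lemma 4.1.** *Let $B\ge m^2\varepsilon$, $\rho=\lfloor\log_{24}(B/(m^2\varepsilon))\rfloor$, and $N=(m-1)\rho$. There is an admissible rule of length $N$, with $\sigma^{N+1}=-3\varepsilon\mathbf 1$, such that after every run some $\lambda^\circ\in\Delta^m$ with positive entries satisfies $\langle\lambda^\circ,\sigma^t\rangle\ge0$ for all $t\le N$.*

*Proof.* Describe $\lambda\in\Delta^m$ by its first $m-1$ coordinates $\mu$. Every affine function of $\mu$ equals $\langle\lambda,\sigma\rangle$, where $\sigma$ lists its values at the vertices. We may thus answer with affine functions.

Divide the queries into rounds $k=0,\dots,\rho-1$ of length $m-1$. Put
$$h_k=\frac{4^{-k}}{2m^2},\qquad B_k=\frac{6^{-k}B}2,\qquad o^0=\frac1m\mathbf 1\in\mathbf R^{m-1}.$$
At a query $\mu^j$ in round $k$, choose the index $i$ that maximizes $|\mu^j_i-o^k_i|$ among those not yet chosen in this round. Let $s^k_i\in\{-1,1\}$ be a sign of $\mu^j_i-o^k_i$. Answer with whichever of the functions
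$$-B_k\big[s^k_i(\mu_i-o^k_i)+h_k\big],\qquad-B_k\big[\pm(\mu_l-o^k_l)-2h_k\big]\quad(l=1,\dots,m-1)\tag{4.2}$$
is smallest at $\mu^j$. After the round, set $o^{k+1}=o^k-\frac32h_ks^k$.

For $l\ge k$, we have $\|o^l-o^k\|_\infty\le2h_k$. In particular, every $o^k$ describes a point of $\Delta^m$ with positive entries, and the functions (4.2) take values in $[-B,B]$ on $\Delta^m$. Moreover,
$$s^k_i(o^\rho_i-o^k_i)\le-\tfrac32h_k+2h_{k+1}=-h_k.$$
Hence every answer is nonnegative at $o^\rho$, which defines $\lambda^\circ$.

It remains to check (4.1). Let $\mu^j$ belong to round $k$. Later answers in the same round are no smaller at $\mu^j$, by the choices of the index and the answer.

Put $E=\|\mu^j-o^k\|_\infty$. The value of the $j$th answer at $\mu^j$ is at most
$$-B_k\max\{h_k,E-2h_k\}\le-\frac{B_k}6(E+3h_k).$$
An answer from a round $l>k$ has value at least $-B_l(E+2h_k+h_l)$ there, which is no smaller. Finally, $B_kh_k=24^{-k}B/(4m^2)\ge3\varepsilon$ for $k<\rho$. This gives (4.1) for $t=N+1$. ∎

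A projection may reveal more than a linear minimization does. To prevent this, we store the objective values in coordinates of very small scale. We also choose new directions orthogonal to past queries, as in [14, 20].

**Lemma 4.2.** *Let $\varepsilon\le B$. Fix an admissible rule of length $N$ and a method that makes $N$ proximal calls. There are a run of the rule and a problem in $\mathcal P(m,L,R,B)$, with $n=4N+4+m$, such that the following hold.*

(i) *The map $f$ depends only on $N,m,L,R,B,\varepsilon$, and all $g_i$ equal the indicator function of one polyhedron $C$.*

(ii) *Some $z$ satisfies $F(z)=\sigma^{N+1}+\varepsilon\mathbf 1$.*

(iii) *If the output $\hat x$ belongs to $C$, then there is $\theta\in\mathbf R^N_+$ with $\sum_t\theta_t\le1$ and*
$$F(\hat x)\ge\sum_{t=1}^N\theta_t\sigma^t+\frac{LR\,\|\theta\|^2}{36(N+1)}\mathbf 1.$$

*Proof.* Put
$$\alpha^2=\frac R{18(N+1)},\qquad\eta=\frac\varepsilon{N+1},\qquad D=2B\sqrt{m(N+1)}.$$
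Choose $\delta>0$ so small that $\delta^2mB^2\le R/2$ and
$$\zeta:=\delta^2D^2/\alpha^2\le\min\{1/4,\ \eta/(8D)\}.$$
Write $x=(x',x'',s)\in\mathbf R^{2N+2}\times\mathbf R^{2N+2}\times\mathbf R^m$. Let $x^0=0$ and
$$f_i(x)=s_i/\delta+\tfrac L2\|x''\|^2.$$

*Construction.* When the $t$th query $y^t$ arrives, choose unit vectors $e_t$ in the first block and $e_t'$ in the second. Take them orthogonal to the earlier choices and to $y^1,\dots,y^t$. Define
$$c^t=3\alpha\sum_{j<t}e_j+\alpha e_t+\alpha e'_t,\qquad\hat\sigma^t=\sigma^t+t\eta\mathbf 1,\qquad z^t=(c^t,\delta\hat\sigma^t),$$
where $\sigma^t$ is specified below. The answer $p^t$ is the projection of $y^t$ onto
$$C_t=\operatorname{conv}\{0,z^1,\dots,z^t\}+(\{0\}\times\{0\}\times\mathbf R^m_+).$$

Split $y^t=(\bar y,y_s)$, where $y_s$ is the last block. Let $\Gamma$ and $\Sigma$ have columns $c^1,\dots,c^t$ and $\hat\sigma^1,\dots,\hat\sigma^t$. Computing the projection amounts to solving
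$$\min\Big\{\tfrac12\|\Gamma\theta-\bar y\|^2+\tfrac12\|(\delta\Sigma\theta-y_s)_+\|^2\ \Big|\ \theta\ge0,\ \textstyle\sum_j\theta_j\le1\Big\}.\tag{4.3}$$
If $\theta$ is its solution, then $p^t-y^t=(\Gamma\theta-\bar y,r)$ with $r=(\delta\Sigma\theta-y_s)_+$.

To choose $\sigma^t$, first solve (4.3) with the matrix $\tilde\Sigma$ obtained by setting the last column of $\Sigma$ to zero. Let $\tilde\theta$ and $\tilde r$ be the resulting vectors. Give the rule the weight $\lambda^t=\tilde r/\|\tilde r\|_1$, or any weight if $\tilde r=0$, and let $\sigma^t$ be its answer.

After the output, choose a unit vector $e_{N+1}$ in the first block, orthogonal to $e_1,\dots,e_N$, to all queries, and to $\hat x$. Define $z^{N+1}$ by the same formulas, omitting $e'_{N+1}$, and let $C=C_{N+1}$.

*Consistency.* We claim that $p^t$ is also the projection of $y^t$ onto $C$. Since $z^t\in C_t$, it suffices to show that $\langle p^t-y^t,z^k-z^t\rangle\ge0$ for $k>t$.

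The vector $c^k-c^t$ is $2\alpha e_t-\alpha e_t'$ plus a combination of later directions. The residual $\Gamma\theta-\bar y$ has component $\alpha\theta_t$ along both $e_t$ and $e_t'$, and it is orthogonal to the later directions. Also, $D$ bounds the Frobenius norm of the matrix of all the $\hat\sigma^j$. Thus (4.1) gives
$$\begin{aligned}\langle p^t-y^t,z^k-z^t\rangle&=\alpha^2\theta_t+\delta\langle r,\hat\sigma^k-\hat\sigma^t\rangle\\&\ge\alpha^2\theta_t+\delta\eta\|\tilde r\|-2\delta D\|r-\tilde r\|.\end{aligned}\tag{4.4}$$

The components along the $e_j'$ show that $\|\Gamma h\|\ge\alpha\|h\|$ for all $h$. Adding the optimality conditions of the two versions of (4.3) therefore yields
$$\alpha^2\|\theta-\tilde\theta\|\le\delta D(\|r\|+\|\tilde r\|).$$
Consequently,
$$\|r-\tilde r\|\le\delta D(\|\theta-\tilde\theta\|+\theta_t)\le\zeta(2\|\tilde r\|+\|r-\tilde r\|)+\delta D\theta_t,$$
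so $\|r-\tilde r\|\le4\zeta\|\tilde r\|+2\delta D\theta_t$. The right-hand side of (4.4) is then at least
$$(1-4\zeta)\alpha^2\theta_t+\delta(\eta-8D\zeta)\|\tilde r\|\ge0.$$

*Properties of the problem.* On $C$, we have $F\ge s/\delta\ge-B\mathbf 1$. If $F(x)\le0$, then $s/\delta\in[-B,0]^m$, and hence
$$\|x\|^2\le9\alpha^2(N+1)+\delta^2mB^2\le R.$$
Minimizing $\sum_iF_i$ over the compact set $\{F\le F(x)\}$ gives a point of $X^*$. Thus Assumption 2.1 holds.

Part (i) is clear, and (ii) holds with $z=z^{N+1}$. If $\hat x\in C$, its weight on $z^{N+1}$ is zero because $\hat x\perp e_{N+1}$. Its weights $\theta$ on $z^1,\dots,z^N$ satisfy $\|\hat x''\|^2=\alpha^2\|\theta\|^2$, which proves (iii). ∎

We can now prove the lower bound.

**Theorem 4.1.** *If $m\ge2$ and $B\ge m^2\varepsilon$, then*
$$N^*(m,L,R,B,\varepsilon)\ge\max\left\{\left\lfloor\frac1{12}\sqrt{\frac{LR}\varepsilon}\right\rfloor,\ (m-1)\left\lfloor\log_{24}\frac B{m^2\varepsilon}\right\rfloor\right\}.$$
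*The bound holds even if $f$ is known and all $g_i$ equal the indicator function of one polyhedron. The second term remains a lower bound if, in addition, $f$ is linear.*

*Proof.* Suppose that $N+1\le K/12$. Apply Lemma 4.2 to the constant rule $\sigma^t=-4\varepsilon\mathbf 1$. Then $F(z)=-3\varepsilon\mathbf 1$. For a feasible output, put $\tau=\sum_t\theta_t$. Since $\|\theta\|^2\ge\tau^2/(N+1)$, every $i$ satisfies
$$F_i(\hat x)\ge-4\varepsilon\tau+4\varepsilon\tau^2\ge-\varepsilon.$$
Thus $u_0(\hat x)\ge2\varepsilon$.

Next, use the rule of Lemma 4.1. Now $F(z)=-2\varepsilon\mathbf 1$, and a feasible output satisfies $\langle\lambda^\circ,F(\hat x)\rangle\ge0$. If also $F(\hat x)\le0$, the positivity of $\lambda^\circ$ forces $F(\hat x)=0$. Again $u_0(\hat x)\ge2\varepsilon$. This argument is unchanged when the quadratic term of $f$ is removed. ∎

**Remark 4.1.** For one objective, the guarantees of Theorem 3.1 cost one proximal call per iteration. Letting $B\to\infty$ in Theorem 4.1 shows that, for two objectives, no deterministic method retains both guarantees with a fixed number of calls per iteration.

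## 5 A method that attains the lower bound

Solving every subproblem separately would repeat the search for the weights. We instead maintain one probability distribution of weights over many steps. In each step, proximal calls are made at its conditional means, and every additional call lowers a common potential.

The points found in a step are kept, and their convex combination is chosen only at the end of a stage. An auxiliary variable $w\in\mathbf R^n$ accounts for the effect of this late choice on $f$.

The construction uses the long proximal steps of Auslender and Teboulle [1], center-of-gravity cuts (see [14]), continuous exponential weights [4], and the gap reduction of level methods [12].

### 5.1 One stage

A stage receives a point $\bar x$ and a number $U$ with $F(\bar x)\le U\mathbf 1$. It also receives a compact convex set $\Lambda\subseteq\Delta^m$ of positive volume, an integer $N\ge1$, and a number $T>0$. Put
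$$\kappa=\frac N{3L},\qquad a=\frac\kappa{32},\qquad y^0=\bar x,\qquad v^0=x^0.$$

Step $t$ produces points $y^t,v^t$ and a finite set $P_t\subseteq\operatorname{dom}F$. On $\Lambda\times\mathbf R^n$, define
$$\begin{aligned}
\xi_t(\lambda,w)&=w-J_f(y^t)^\top\lambda,\\
H_t(\lambda,w)&=N\big[U-\langle\lambda,f(\bar x)\rangle+\langle w,\bar x\rangle\big]+\sum_{r=1}^t\min_{p\in P_r}\Big[\langle\lambda,g(p)\rangle+\langle w,p\rangle+\frac{\|p-v^{r-1}\|^2}{4a}\Big],\\
W_t(\lambda,w)&=H_t(\lambda,w)+(N+t)\big[\langle\lambda,f(y^t)\rangle-\langle w,y^t\rangle\big]-\frac\kappa2\|\xi_t\|^2.
\end{aligned}$$

At step $t$, let $\bar\xi$ be the mean of $\xi_{t-1}$ under the density proportional to $e^{W_{t-1}/T}$. The next point of linearization is
$$y^t=\frac{(N+t-1)y^{t-1}+v^{t-1}+\kappa\bar\xi/2}{N+t}.\tag{5.1}$$
We then set
$$\begin{aligned}
F^t(p)&=f(y^t)+J_f(y^t)(p-y^t)+g(p),\\
D^t&=f(y^{t-1})-f(y^t)-J_f(y^t)(y^{t-1}-y^t),\\
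Z^t_p(\lambda,w)&=\langle\lambda,F^t(p)\rangle+\langle\xi_t,p-v^{t-1}\rangle+\frac{\|p-v^{t-1}\|^2}{4a},\\
V_t(\lambda,w)&=W_{t-1}-(N+t-1)\langle\lambda,D^t\rangle-\frac\kappa2\langle\xi_t,\bar\xi\rangle+\frac\kappa2\big(\|\xi_{t-1}\|^2-\|\xi_t\|^2\big).
\end{aligned}$$
The function $Z^t_p$ is affine. Both $W_t$ and $V_t$ are concave piecewise affine functions minus $\frac\kappa2\|\xi_t\|^2$. Their exponentials are therefore integrable and log-concave.

**Algorithm 1** (one stage). Make a smooth call at $y^0$. For $t=1,\dots,N$, do the following.

1. Compute $y^t$ by (5.1) and make a smooth call there. Let $\mathbb P$ and $\mathbb E$ refer to the density proportional to $e^{V_t/T}$. Set $G_0\equiv1$.
2. For $j=1,2,\dots$, compute
$$\begin{aligned}
\lambda^j&=\mathbb E[\lambda\mid G_{j-1}>0],\\
p^j&=\operatorname{prox}_{a\sum_i\lambda^j_ig_i}\big(v^{t-1}-aJ_f(y^t)^\top\lambda^j\big),\\
b_j&=\max_{l\le j}\mathbb E[Z^t_{p^l}\mid G_{l-1}>0],\\
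G_j&=\big(\min_{l\le j}Z^t_{p^l}-b_j\big)/T.
\end{aligned}$$
 Stop at the first $j$, denoted $k_t$, for which $\mathbb P(G_j>1)\le e^{-2}\,\mathbb P(G_j>0)$.
3. Set $P_t=\{p^1,\dots,p^{k_t}\}$ and
$$\omega_t=\max_{j\le k_t}\omega^j,\qquad\text{where }\ \omega^j=\langle\lambda^j,F^t(p^j)\rangle+\frac{\|p^j-v^{t-1}\|^2}{2a}.$$
 Let $v^t=p^j$ for a maximizing index $j$.

Every $\lambda^j$ has positive entries, so $p^j\in\operatorname{dom}F$.

The stage returns the number
$$\beta'=\frac1N\sum_{t=1}^N\omega_t-\frac{48LR}{N^2}$$
and a compact family of pairs $(x(\theta),\hat F(\theta))$. Here $\theta$ consists of one probability vector $(\theta_{t,p})_{p\in P_t}$ for each $t$, and
$$\begin{aligned}
x(\theta)&=\frac1{2N}\Big[N\bar x+\sum_{t,p}\theta_{t,p}\,p\Big],\\
\hat F(\theta)&=\frac1{2N}\Big[N(U\mathbf 1-f(\bar x))+\sum_{t,p}\theta_{t,p}\,g(p)\Big]\\&\qquad+f(y^N)+J_f(y^N)(x(\theta)-y^N)+\frac L2\|x(\theta)-y^N\|^2\mathbf 1.
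\end{aligned}$$
Convexity of $g$ and (2.1) give $F(x(\theta))\le\hat F(\theta)$.

### 5.2 The complete method

We keep a compact collection $\mathcal B$ of pairs $(x,\hat F)$ with $F(x)\le\hat F$, and define
$$\psi(\lambda)=\min_{(x,\hat F)\in\mathcal B}\langle\lambda,\hat F\rangle,\qquad U=\max_{\lambda\in\Delta^m}\psi(\lambda).$$
By the minimax theorem, some convex combination of the vectors $\hat F$ is at most $U\mathbf 1$. The same combination $\bar x$ of the points satisfies $F(\bar x)\le U\mathbf 1$.

**Algorithm 2.** Start with $\mathcal B=\{(x^0,0)\}$, $\beta=-B$, and $\gamma=B$. While $\gamma>\varepsilon$, do the following.

1. Set $\Lambda=\{\lambda\in\Delta^m\mid\psi(\lambda)\ge\beta-\gamma\}$ and
$$N=\big\lceil20\sqrt{LR/\gamma}\,\big\rceil,\qquad Q=16N+32m+M\sqrt{\varepsilon/\gamma},\qquad T=N\gamma/Q.$$
2. Run Algorithm 1 and add its pairs to $\mathcal B$. Update $\psi$, $U$, and $\bar x$, and replace $\beta$ by $\max\{\beta,\beta'\}$.
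3. If $U-\beta\le3\gamma/4$, call the stage *successful* and replace $\gamma$ by $3\gamma/4$.

When the loop ends, return $\bar x$.

**Remark 5.1.** All the integrals and auxiliary optimization problems involve only data already returned by the oracles. They require no further calls, but we make no claim about their arithmetic cost.

## 6 Complexity analysis

Throughout this section, the problem belongs to $\mathcal P(m,L,R,B)$. Within a stage, write
$$\mathcal I(h)=\log\Big[\frac1{|\Lambda|}\Big(\frac\kappa{2\pi T}\Big)^{n/2}\int_\Lambda\int_{\mathbf R^n}e^{h(\lambda,w)/T}\,dw\,d\lambda\Big].$$
Our potential is $\mathcal I(W_t)$. Since $W_0=NU-\frac\kappa2\|\xi_0\|^2$, its initial value is $NU/T$.

We first show that changing the point of linearization raises the potential by at most a constant.

**Lemma 6.1.** *We have $W_t=V_t+\min_{p\in P_t}Z^t_p$. Moreover, for all $q\in\mathbf R^n$,*
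$$\mathcal I(V_t+\kappa\langle\xi_t,q\rangle)\le\mathcal I(W_{t-1})+\frac12\log2+\frac{2\kappa}T\|q\|^2.\tag{6.1}$$

*Proof.* Let $A=N+t-1$. The definitions give
$$W_t-\min_{p\in P_t}Z^t_p=H_{t-1}+A\big[\langle\lambda,f(y^t)\rangle-\langle w,y^t\rangle\big]+\langle\xi_t,v^{t-1}-y^t\rangle-\frac\kappa2\|\xi_t\|^2.$$
By (5.1), $v^{t-1}-y^t=A(y^t-y^{t-1})-\kappa\bar\xi/2$. Substituting this turns the right-hand side into $V_t$.

Now put $\xi=\xi_{t-1}$, $d_i=\nabla f_i(y^t)-\nabla f_i(y^{t-1})$, and $r=q-\bar\xi/2$. Then $\xi_t=\xi-\sum_i\lambda_id_i$, and (2.1) gives $AD^t_i\ge\frac32\kappa\|d_i\|^2$. Hence
$$V_t+\kappa\langle\xi_t,q\rangle-W_{t-1}\le\kappa\sum_i\lambda_iY_i,\qquad Y_i:=\langle\xi,r+d_i\rangle-\langle d_i,r\rangle-\tfrac32\|d_i\|^2.$$

Let $\mathbb E_-$ refer to the density proportional to $e^{W_{t-1}/T}$. Apply Lemma 2.2(iv) in the coordinates $(\lambda,\xi)$, with $s=T/\kappa$. We obtain
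$$\begin{aligned}
\frac T{2\kappa}\log\mathbb E_-e^{2\kappa Y_i/T}&\le\langle\bar\xi,r+d_i\rangle+\|r+d_i\|^2-\langle d_i,r\rangle-\tfrac32\|d_i\|^2\\
&=\langle\bar\xi+r,r\rangle+\langle\bar\xi+r,d_i\rangle-\tfrac12\|d_i\|^2\\
&\le\|q\|^2-\tfrac14\|\bar\xi\|^2+\tfrac12\|q+\bar\xi/2\|^2\le2\|q\|^2.
\end{aligned}$$
Convexity of the exponential, the Cauchy–Schwarz inequality, and Lemma 2.2(iii) now yield
$$\mathbb E_-e^{\kappa\sum_i\lambda_iY_i/T}\le\sum_i\mathbb E_-\big[\lambda_ie^{\kappa Y_i/T}\big]\le e^{2\kappa\|q\|^2/T}\sum_i(\mathbb E_-\lambda_i^2)^{1/2}\le\sqrt2\,e^{2\kappa\|q\|^2/T}.$$
This is (6.1). ∎

The point $p^j$ minimizes the $(1/a)$-strongly convex function $\langle\lambda^j,F^t(\cdot)\rangle+\|\cdot-v^{t-1}\|^2/(2a)$. Since $F^t\le F$, the point $z^*$ of Lemma 2.1 satisfies
$$\omega^j\le\varphi^*+\frac{\|z^*-v^{t-1}\|^2-\|z^*-p^j\|^2}{2a}.\tag{6.2}$$
The next lemma charges each additional proximal call to the potential.

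**Lemma 6.2.** *The loop in Step 2 of Algorithm 1 terminates, and*
$$\mathcal I(W_t)\le\mathcal I(W_{t-1})+\frac{\omega_t}T+\frac74-\frac9{80}(k_t-1).$$

*Proof.* Let $S_j(s)=\mathbb P(G_j>s)$ and $\pi_j=S_j(0)$, so that $\pi_0=1$. Since $G_j$ is concave, $S_j$ is log-concave by Lemma 2.2(i). For $j\ge2$, we have $G_j\le G_{j-1}$.

The event $G_j>0$ implies both $G_{j-1}>0$ and $Z^t_{p^j}>\mathbb E[Z^t_{p^j}\mid G_{j-1}>0]$. Lemma 2.2(ii) therefore gives
$$\pi_j\le(1-1/e)\,\pi_{j-1}.\tag{6.3}$$

*Bounding $b_j$.* Put $\chi=\mathcal I(W_{t-1})+\frac12\log2-\mathcal I(V_t)$. It is nonnegative by (6.1) with $q=0$. Let $\bar\xi^j=\mathbb E[\xi_t\mid G_{j-1}>0]$. Restricting the integral in (6.1) to $\{G_{j-1}>0\}$ and using Jensen's inequality gives
$$\log\pi_{j-1}+\frac\kappa T\langle\bar\xi^j,q\rangle\le\chi+\frac{2\kappa}T\|q\|^2.$$
Take $q=\bar\xi^j/4$. Since $a=\kappa/32$, we get $a\|\bar\xi^j\|^2/T\le\frac14(\chi-\log\pi_{j-1})$. Young's inequality also gives
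$$\mathbb E[Z^t_{p^j}\mid G_{j-1}>0]\le\omega^j+a\|\bar\xi^j\|^2.$$
Consequently,
$$\frac{b_j}T\le\frac{\max_{l\le j}\omega^l}T+\frac14(\chi-\log\pi_{j-1}).\tag{6.4}$$

*Termination.* If the stopping test fails at $j$, then $S_j(1)>e^{-2}S_j(0)$. Log-concavity gives $S_j(s)\le\pi_je^{-2s}$ for $s\le0$. Thus
$$\mathbb Ee^{\min\{0,G_j\}}=\int_{-\infty}^0e^sS_j(s)\,ds\le\int_{-\infty}^0\min\{e^s,\pi_je^{-s}\}\,ds\le2\sqrt{\pi_j}.\tag{6.5}$$
If the test always failed, (6.2)–(6.5) would imply
$$\mathbb E\exp\big(\min\{b_j,Z^t_{p^1},\dots,Z^t_{p^j}\}/T\big)=O(\pi_j^{1/4})\to0.$$
However, the minimum inside is at least $\min\{b_1,\inf_{p\in\operatorname{dom}F}Z^t_p\}$. This function does not depend on $j$. It is finite everywhere, because every $g_i$ has an affine minorant and $Z^t_p$ contains a positive quadratic in $p$. The expectations are therefore bounded away from zero, a contradiction.

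*The decrease.* Let $k=k_t$. The stopping test and log-concavity give $S_k(s)\le\pi_ke^{-2s}$ for $s\ge1$. With (6.3), it follows that
$$\int_0^\infty e^sS_k(s)\,ds\le(e-1+e^{-1})\,\pi_k\le2\sqrt{\pi_{k-1}}.$$
The integral over $s\le0$ is also at most $2\sqrt{\pi_{k-1}}$. This is trivial for $k=1$, and otherwise follows from $S_k\le S_{k-1}$ and (6.5). Hence $\mathbb Ee^{G_k}\le4\sqrt{\pi_{k-1}}$.

Lemma 6.1 and (6.4) now give
$$\begin{aligned}\mathcal I(W_t)&=\mathcal I(V_t)+\frac{b_k}T+\log\mathbb Ee^{G_k}\\&\le\mathcal I(W_{t-1})+\frac{\omega_t}T+\frac52\log2-\frac34\chi+\frac14\log\pi_{k-1}.\end{aligned}$$
The claim follows from (6.3), since $\frac52\log2<\frac74$ and $-\frac14\log(1-1/e)>\frac9{80}$. ∎

We next relate the potential to the output of the stage. Define $\psi'(\lambda)=\min_\theta\langle\lambda,\hat F(\theta)\rangle$.

**Lemma 6.3.** *We have*
$$\log\Big[\frac1{|\Lambda|}\int_\Lambda e^{2N\psi'(\lambda)/T}d\lambda\Big]\le\mathcal I(W_N)+\frac1{16}\sum_{t=1}^N\log k_t.$$

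*Proof.* Fix $\lambda$ and a minimizer $\theta$ in the definition of $\psi'(\lambda)$. Put
$$x=x(\theta),\qquad w^*=J_f(y^N)^\top\lambda+L(x-y^N).$$
By optimality, each $(\theta_{t,p})_p$ is supported on minimizers of $\langle\lambda,g(p)\rangle+\langle w^*,p\rangle$ over $P_t$. Let $W^\circ$ be $W_N$ with the terms $\|p-v^{t-1}\|^2/(4a)$ removed. Then
$$W^\circ(\lambda,w^*)=2N\psi'(\lambda)+\Big(NL-\frac{\kappa L^2}2\Big)\|x-y^N\|^2\ge2N\psi'(\lambda).$$

Let $X$ be a centered Gaussian vector with covariance $(T/\kappa)I$. For $p\in P_t$, put
$$Y_{t,p}=-\langle X,p-v^{t-1}\rangle-\frac{\|p-v^{t-1}\|^2}{4a}.$$
Since $a=\kappa/32$, we have $\mathbb E_Xe^{16Y_{t,p}/T}=1$. Hence $\mathbb E_X\max_{p\in P_t}Y_{t,p}\le\frac T{16}\log k_t$. Terms linear in $X$ have mean zero, so
$$\mathbb E_X\Big[W_N(\lambda,w^*+X)+\frac\kappa2\|X\|^2\Big]\ge W^\circ(\lambda,w^*)-\frac T{16}\sum_t\log k_t.$$

The normalized integral over $w$ in $\mathcal I(W_N)$ equals
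$$\mathbb E_X\exp\Big(\frac1T\Big[W_N(\lambda,w^*+X)+\frac\kappa2\|X\|^2\Big]\Big).$$
Apply Jensen's inequality and integrate over $\lambda$. ∎

These lemmas give the basic estimate for one stage.

**Proposition 6.1.** *Let $k=\sum_tk_t$ be the number of proximal calls in a stage. Then $\beta'\le\varphi^*$ and*
$$\log\Big[\frac1{|\Lambda|}\int_\Lambda e^{2N\psi'(\lambda)/T}d\lambda\Big]\le\frac NT\Big(U+\beta'+\frac{48LR}{N^2}\Big)+2N-\frac k{20}.$$

*Proof.* Sum (6.2) over $t$, using the indices selected in Step 3. This gives
$$\sum_t\omega_t\le N\varphi^*+\frac R{2a}=N\varphi^*+\frac{48LR}N,$$
which is the first claim. For the second, sum Lemma 6.2 and apply Lemma 6.3. Since $\log k_t\le k_t-1$,
$$\frac74-\frac9{80}(k_t-1)+\frac1{16}\log k_t\le2-\frac{k_t}{20}.\qquad∎$$

Finally, we add up the costs of the stages.

**Theorem 6.1.** *Let $m\ge2$ and $\varepsilon\le B$. For every problem in $\mathcal P(m,L,R,B)$, Algorithm 2 returns an $\varepsilon$-solution after*
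$$O\Big(\sqrt{LR/\varepsilon}+m\log(2B/\varepsilon)\Big)\ \text{proximal calls}$$
*and $O\big(\sqrt{LR/\varepsilon}+\log(2B/\varepsilon)\big)$ smooth calls. The implied constants are absolute.*

*Proof.* The algorithm maintains
$$\beta\le\varphi^*\le U\le\min\{0,\beta+\gamma\}.$$
By Lemma 2.1, its output is therefore an $\varepsilon$-solution.

The sets $\Lambda$ are nested, because $\psi$ decreases and $\beta-\gamma$ increases. The function $\psi$ is concave and at least $-B$. Shrinking $\Delta^m$ by the factor $\gamma/B$ toward a maximizer of $\psi$ thus gives a set on which $\psi\ge U-\gamma\ge\beta-\gamma$. Since $\gamma\ge3\varepsilon/4$ throughout,
$$|\Lambda|\ge(\gamma/B)^{m-1}|\Delta^m|\ge e^{-M}|\Delta^m|.$$
In particular, every stage is well defined. Mark the quantities after a stage by $+$, and put $\nu=\log(|\Lambda|/|\Lambda^+|)\ge0$. The sum of $\nu$ over all stages is at most $M$.

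Shrink $\Lambda^+$ by the factor $1/32$ toward a maximizer of $\psi^+$. On the resulting subset of $\Lambda$, we have $\psi'\ge\psi^+\ge U^+-\gamma/16$. Moreover,
$$\frac NT=\frac Q\gamma,\qquad\frac{48LR}{N^2}\le\frac\gamma8,\qquad U+\beta'\le2\beta^++\gamma.$$
Proposition 6.1 gives
$$\frac Q\gamma\Big(2U^+-\frac\gamma8\Big)-(m-1)\log32-\nu\le\frac Q\gamma\Big(2\beta^++\frac{9\gamma}8\Big)+2N-\frac k{20}.$$
As $2N+(m-1)\log32\le Q/8$, we obtain
$$Q\Big(\frac{2(U^+-\beta^+)}\gamma-\frac{11}8\Big)+\frac k{20}\le\nu.\tag{6.6}$$

In an unsuccessful stage, (6.6) gives $Q/8+k/20\le\nu$. These stages together make at most $20M$ proximal calls, and their values of $Q$ sum to at most $8M$. By the definition of $Q$, there are at most $\log(2B/\varepsilon)$ of them, and their values of $\sqrt{\varepsilon/\gamma}$ sum to at most $8$.

Each successful stage multiplies $\gamma$ by $3/4$. There are at most $4\log(2B/\varepsilon)$ such stages, and their values of $\sqrt{\varepsilon/\gamma}$ also sum to at most $8$. Thus the algorithm terminates.

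Since $N\le1+20K\sqrt{\varepsilon/\gamma}$, the number of smooth calls is
$$\sum(N+1)\le10\log(2B/\varepsilon)+320K.$$
The same estimates show that the values of $Q$ in successful stages sum to $O(K+M)$. In those stages, (6.6) gives $k/20\le\nu+11Q/8$. The total number of proximal calls is therefore $O(K+M)$. ∎

**Corollary 6.1.** *If $m\ge2$ and $B\ge12m^3\varepsilon$, then, with absolute implied constants,*
$$N^*(m,L,R,B,\varepsilon)=\Theta\Big(\sqrt{LR/\varepsilon}+m\log(B/\varepsilon)\Big).$$

*Proof.* We have $B/(m^2\varepsilon)\ge\max\{24,(B/\varepsilon)^{1/3}\}$. The second term in Theorem 4.1 is thus at least $\max\{1,\frac m{12}\log_{24}(B/\varepsilon)\}$. Combine Theorems 4.1 and 6.1. ∎

## 7 Conclusion

For deterministic methods and $B\ge12m^3\varepsilon$, we have determined how far the proximal cost of the two guarantees in [19] can be reduced. Passing from one objective to $m$ objectives adds a cost of order $m\log(B/\varepsilon)$. This cost is unavoidable even for linear objectives on a polyhedron, but it need not be multiplied by the number of accelerated iterations.

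Our lower bound does not cover randomized methods, and its second term uses the requirement $F(x)\le F(x^0)$. We have not determined the complexity when $B<12m^3\varepsilon$. The matching method relies on exact integration, so an implementation with cheap iterations and the same number of calls remains open.

## References

[1] A. Auslender and M. Teboulle: Interior gradient and proximal methods for convex and conic optimization. *SIAM J. Optim.* 16 (2006).

[2] A. Beck and M. Teboulle: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2 (2009).

[3] H. J. Brascamp and E. H. Lieb: On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.* 22 (1976).

[4] T. M. Cover: Universal portfolios. *Math. Finance* 1 (1991).

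[5] Z. Fan, L. Tang, and X. Yang: An inexact proximal gradient method for composite multiobjective optimization with absolute and relative stopping criteria. arXiv:2611.22361.

[6] J. Fliege and B. F. Svaiter: Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.* 51 (2000).

[7] I. Fomin and A. V. Gasnikov: Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441.

[8] E. Gladin, A. Sadiev, A. Gasnikov, P. Dvurechensky, A. Beznosikov, and M. Alkousa: Solving smooth min-min and min-max problems by mixed oracle algorithms. arXiv:2103.00434.

[9] B. Grünbaum: Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10 (1960).

[10] C. Huang: The convergence rate of accelerated proximal gradient methods with general inertial term for convex composite multiobjective optimization. arXiv:2611.06125.

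[11] S. Karlin, F. Proschan, and R. E. Barlow: Moment inequalities of Pólya frequency functions. *Pacific J. Math.* 11 (1961).

[12] C. Lemaréchal, A. Nemirovskii, and Y. Nesterov: New variants of bundle methods. *Math. Program.* 69 (1995).

[13] L. Lovász and S. Vempala: The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30 (2007).

[14] A. S. Nemirovski and D. B. Yudin: *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[15] Y. Ouyang and Y. Xu: Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. arXiv:1808.02901.

[16] A. Prékopa: On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34 (1973).

[17] K. Sonntag and S. Peitz: Fast multiobjective gradient methods with Nesterov acceleration via inertial gradient-like systems. arXiv:2207.12707.

[18] H. Tanabe, E. H. Fukuda, and N. Yamashita: Proximal gradient methods for multiobjective optimization and their applications. *Comput. Optim. Appl.* 72 (2019).

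[19] H. Tanabe, E. H. Fukuda, and N. Yamashita: An accelerated proximal gradient method for multiobjective optimization. arXiv:2202.10994.

[20] B. Woodworth and N. Srebro: Tight complexity bounds for optimizing composite objectives. *Advances in Neural Information Processing Systems* 29 (2016).

[21] Y. Xu: First-order methods for problems with O(1) functional constraints can have almost the same convergence rate as for unconstrained problems. arXiv:2010.02282.
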